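# Jensen's inequality for the Tukey median: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwiecien and Gather (2007) state two Jensen inequalities for the set of Tukey medians and a convex function $f$, one for infima and one for suprema. The first is false as stated, even for four points in the plane and linear $f$. The second assumes that some point has depth at least $1/2$. We prove it by a single separation argument, without their continuity assumption. For lower semicontinuous $f$ we repair the first by replacing the lower median with the lower $d/(d+1)$-quantile, and this level is optimal. We also characterise the distributions for which each original inequality holds for all lower semicontinuous convex $f$.

*Key words:* Tukey depth; Multivariate median; Jensen's inequality; Quasi-convex function

## 1 Introduction

For an integrable random vector $X$ in $\mathbb{R}^d$ and a convex function $f$, Jensen's inequality gives $f(E(X))\le E(f(X))$. Merkle (2005) found a counterpart for univariate medians. Kwiecien and Gather (2007) proposed an extension to the set $Med(P)$ of deepest points, in the sense of Tukey (1975), of the distribution $P$ of $X$. Let $f$ be convex on a convex set $S\supset supp(P)$, and let $P^f$ be the distribution of $f(X)$. Their Theorem 3.1 asserts that

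$$\inf f(Med(P))\le \inf Med(P^f) \tag{1}$$

always holds, and that

$$\sup f(Med(P))\le \sup Med(P^f) \tag{2}$$

holds if $f$ is continuous and some point has depth at least $1/2$.

**This theorem cannot be proved at full strength, because (1) is false.** The uniform distribution on the four points $(\pm1,1)$, $(\pm2,-2)$ has the origin as its only Tukey median. For $f(x)=x_2$, inequality (1) then reads $0\le-2$ (Example 3.1). We therefore prove (2) at full strength, give a sharp substitute for (1) for lower semicontinuous $f$, and determine when (1) itself survives for such $f$.

The closest earlier work is Baljozović and Merkle (2007, Section 7); see also Merkle (2010). They bound $f$ at a deepest point by the largest $(1-\alpha)$-quantile of $P^f$, where $\alpha$ is the maximal depth, and they note that only this weaker bound is available when $\alpha<1/2$. Their result covers (2) for functions on $\mathbb{R}^d$ with closed convex sublevel sets. It is set in a general theory of depth functions, which represents the deepest points as an intersection of sets and reaches the halfspace depth through an equivalence theorem.

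The idea of comparing medians with sublevel sets is due to these papers and to Kwiecien and Gather. Our simplification is to apply inner regularity directly to the strict sublevel set $\{f<f(m)\}$ of a median $m$. The proof of (2) then needs no representation of the median set, no projections or subgradients, and no separate treatment of the boundary of $S$. It consists of Lemma 2.1 and the first paragraph of the proof of Theorem 3.1.

Section 2 fixes the notation and proves two lemmas. Section 3 contains the inequalities and the counterexamples. In Section 4 we return to two questions left open by Kwiecien and Gather.

## 2 Notation and preliminaries

Let $P$ be a Borel probability measure on $\mathbb{R}^d$. Measurability refers to its completion.

**Definition 2.1** *The halfspace depth of $x\in\mathbb{R}^d$, the maximal depth, and the set of Tukey medians are*

$$HD(x):=\inf\{P(H)\;;\;H\ni x \text{ a closed halfspace}\},$$

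$$\alpha:=\sup_x HD(x),\qquad Med(P):=\{x\;;\;HD(x)=\alpha\}.$$

For a measurable real function $f$ and $0<p<1$, put $q_p(P^f):=\min\{t\;;\;P(f\le t)\ge p\}$. The ordinary medians of $P^f$ form the interval $Med(P^f)$ with endpoints

$$\inf Med(P^f)=q_{1/2}(P^f),\qquad \sup Med(P^f)=\max\{t\;;\;P(f\ge t)\ge 1/2\}. \tag{3}$$

A function on a convex set is *quasi-convex* if all sets $\{f\le t\}$ are convex. The sets $\{f<t\}$ are then convex too. Every convex function is quasi-convex.

For closed sets the following lemma is standard. We need it for arbitrary convex sets.

**Lemma 2.1** *If $C$ is convex and measurable and $x\notin C$, then $P(C)\le 1-HD(x)$.*

**Proof.** Let $A\subset C$ be compact. The convex hull of $A$ is compact and does not contain $x$, so it is disjoint from some closed halfspace $H\ni x$. Hence $P(A)\le 1-P(H)\le 1-HD(x)$. By inner regularity, $P(C)$ is the supremum of these $P(A)$. □

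The next lemma serves to repair (1). Its first sentence is classical (Rado, 1946; Donoho and Gasko, 1992; Rousseeuw and Ruts, 1999). For the second we add one set to the family in the usual Helly argument. We use Helly's theorem in this form: a family of closed convex sets in $\mathbb{R}^d$, at least one of them compact, has a common point if any $d+1$ or fewer of its members do.

**Lemma 2.2** *We have $\alpha\ge 1/(d+1)$, and $Med(P)$ is non-empty, compact and convex. Every closed convex set $C$ with $P(C)\ge d/(d+1)$ contains a Tukey median.*

**Proof.** For $0<k<1$ let $\mathcal{K}_k$ be the family of compact convex sets of probability greater than $1-k$. It contains all large balls about the origin. As in Baljozović and Merkle (2007, (5.3)),

$$\{HD\ge k\}=\bigcap_{K\in\mathcal{K}_k}K. \tag{4}$$

Indeed, "$\subset$" follows from Lemma 2.1. If $HD(x)<k$, then some open halfspace of probability greater than $1-k$ misses $x$. It is an increasing union of a sequence of compact convex sets, and one of these belongs to $\mathcal{K}_k$. This gives "$\supset$".

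Any $d+1$ members of $\mathcal{K}_{1/(d+1)}\cup\{C\}$ intersect, since the probabilities of their complements sum to less than $1$. Helly's theorem and (4) give a point $z\in C$ with $HD(z)\ge 1/(d+1)$. The choice $C=\mathbb{R}^d$ shows that $\alpha\ge1/(d+1)$. Thus $Med(P)=\bigcap_{0<k<\alpha}\{HD\ge k\}$ is a nested intersection of non-empty compact convex sets, and is itself such a set.

If $Med(P)\subset C$, we are done. Otherwise Lemma 2.1 gives $\alpha\le 1-P(C)\le 1/(d+1)\le HD(z)$, so $z$ is a median. □

**Remark 2.1** Kwiecien and Gather phrase their theorem with a second definition, which we check against ours. For $1/2\le\delta<1$, let $Med_\delta$ be the intersection of all closed convex sets $I$ such that $P(J)>\delta$ for every closed convex $J\supsetneq I$. They set $\delta_{min}:=\inf\{\delta\;;\;Med_\delta\ne\emptyset\}$ and use the median set $Med_{\delta_{min}}$.

Every member of $\mathcal{K}_{1-\delta}$ is such an $I$. Conversely, a point $x$ outside such an $I$ lies outside a slightly larger closed convex $J$, so $HD(x)<1-\delta$ by Lemma 2.1. With (4) we obtain $Med_\delta=\{HD\ge1-\delta\}$. Hence their hypothesis $\delta_{min}=1/2$ means $\alpha\ge1/2$, and their median set is $\{HD\ge\min(\alpha,1/2)\}$. This equals $Med(P)$ even when $\alpha>1/2$: two distinct points lie in disjoint closed halfspaces, so their depths sum to at most $1$.

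## 3 The main theorem and examples

Call $f:S\to\mathbb{R}$ *admissible* if $S\subset\mathbb{R}^d$ is convex, $P(S)=1$, and $f$ is quasi-convex and measurable. Measurability is required for $P^f$ to be defined, so this includes every function considered by Kwiecien and Gather. Semicontinuity is understood relative to $S$.

**Theorem 3.1** *Let $f:S\to\mathbb{R}$ be admissible. Then $Med(P)\subset S$, and the following hold.*

*a) Every $m\in Med(P)$ satisfies $P(f\ge f(m))\ge\alpha$. In particular, (2) holds if $\alpha\ge1/2$.*

*b) If $f$ is lower semicontinuous, then*

$$\inf f(Med(P))\le q_{d/(d+1)}(P^f). \tag{5}$$

*For $d=1$ this is (1).*

**Proof.** Let $m\in Med(P)$. Since $HD(m)=\alpha>0$, Lemma 2.1 with $C=S$ shows that $m\in S$. The convex set $\{f<f(m)\}$ does not contain $m$, so by the same lemma its probability is at most $1-\alpha$. Thus $P(f\ge f(m))\ge\alpha$. If $\alpha\ge1/2$, then (3) gives $f(m)\le\sup Med(P^f)$, which proves a).

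For b), let $q:=q_{d/(d+1)}(P^f)$. By Lemma 2.2 the closure of $\{f\le q\}$ contains a median $m$. Since $m\in S$, lower semicontinuity gives $f(m)\le q$. □

Linear functions suffice to decide whether the original inequalities hold for a given distribution.

**Theorem 3.2** *Fix $P$.*

*a) Inequality (2) holds for all linear $f$ if and only if $\alpha\ge1/2$. It then holds for all admissible $f$.*

*b) Inequality (1) holds for all linear $f$ if and only if every closed halfspace of probability at least $1/2$ meets $Med(P)$. It then holds for all lower semicontinuous admissible $f$.*

**Proof.** a) By Theorem 3.1 it remains to refute (2) when $\alpha<1/2$. In that case a median $m$ lies in a halfspace $\{L\ge t\}$ of probability less than $1/2$, with $L$ linear. By (3), $\sup Med(P^L)<t\le L(m)$.

b) Suppose that (1) holds for a linear $L$, and let $P(L\le t)\ge1/2$. Then $\inf L(Med(P))\le q_{1/2}(P^L)\le t$. As $Med(P)$ is compact, it meets $\{L\le t\}$.

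Conversely, assume the halfspace condition, and let $f$ be admissible and lower semicontinuous. Put $q:=q_{1/2}(P^f)$, and let $C$ be the closure of $\{f\le q\}$. If $C$ were disjoint from the compact convex set $Med(P)$, then so would be some closed halfspace containing $C$. This is impossible because $P(C)\ge1/2$. Hence $C$ contains a median $m$, and $f(m)\le q$ as before. □

For regular distributions the two criteria coincide.

**Corollary 3.1** *Let $supp(P)$ be connected. If $\alpha\ge1/2$, then (1) holds for all lower semicontinuous admissible $f$. If $\alpha<1/2$ and all hyperplanes have probability zero, then (1) fails for some linear $f$.*

**Proof.** For linear $L$ and $s<t$, connectedness gives

$$P(L\le s)>0\ \text{ and }\ P(L\ge t)>0\quad\Longrightarrow\quad P(s<L<t)>0. \tag{6}$$

In particular $Med(P^L)$ is a single point, so (2) for $L$ implies (1) for $L$. The first claim now follows from Theorem 3.2.

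For the second, choose $m$ in the relative interior of $Med(P)$. Since hyperplanes have probability zero, the probability of a halfspace with $m$ on its boundary depends continuously on the unit normal. So there is a linear $L\neq0$ with $P(L\ge L(m))=\alpha$. A median $m'$ with $L(m')>L(m)$ would satisfy $P(L\ge L(m'))\ge\alpha$. This would force $P(L(m)<L<L(m'))=0$, contrary to (6).

Thus $L$ attains its maximum over $Med(P)$ at a relative interior point, and so is constant on $Med(P)$. Since $P(L<L(m))=1-\alpha>1/2$, we obtain $\inf Med(P^L)<L(m)=\inf L(Med(P))$. □

**Example 3.1** *Inequality (1) can fail for linear $f$, even if $\alpha=1/2$.*

Let $P$ be uniform on $\{(1,1),(-1,1),(2,-2),(-2,-2)\}$. The origin lies on both diagonals of this trapezoid. Every closed halfplane containing it therefore contains an endpoint of each diagonal, and $\{x_2\ge0\}$ contains just two of the points. So $HD(0)=1/2$.

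The four closed halfplanes bounded by the lines $x_2=\pm x_1$ have probability $3/4$ each, and their intersection is $\{0\}$. By Lemma 2.1, all other points have depth at most $1/4$. Hence $Med(P)=\{0\}$.

For $f(x)=x_2$, the distribution $P^f$ is uniform on $\{-2,1\}$, so $Med(P^f)=[-2,1]$. Therefore

$$\inf f(Med(P))=0>-2=\inf Med(P^f).\qquad\square$$

This example locates the error in Kwiecien and Gather (2007). Their Lemma 2.4 claims that each closed convex set of probability at least $1/2$ contains a median, and $\{x_2\le-2\}$ refutes this. They derive it from their Lemma 2.3, by which every halfspace containing $Med(P)$ is one of the sets $I$ of Remark 2.1 for $\delta=\delta_{min}$. That fails for $\{x_2\ge-1\}$, because the larger halfplane $\{x_2\ge-3/2\}$ has probability only $1/2$.

**Example 3.2** *In no dimension can the level $d/(d+1)$ in (5) be lowered. For $d\ge2$, inequality (1) can fail even when both medians are unique.*

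Take a simplex in $\mathbb{R}^d$ with barycentric coordinates $b_0,\dots,b_d$ and barycentre $c$. Let $0<\varepsilon<1$. Put mass $\varepsilon$ on $c$ and mass $w:=(1-\varepsilon)/(d+1)$ on each vertex.

A halfspace containing $c$ contains a vertex, so $HD(c)\ge w+\varepsilon$. Each $x\ne c$ has some coordinate $b_i(x)>1/(d+1)$, and then $HD(x)\le P(b_i\ge b_i(x))\le w$. Thus $Med(P)=\{c\}$.

The affine function $f=b_0$ is non-negative on $supp(P)$, with $f(c)=1/(d+1)$ and $P(f=0)=dw$. Given $0<p<d/(d+1)$, choose $\varepsilon$ so small that $dw>p$. Then $q_p(P^f)=0<f(c)$. For $d\ge2$ we may take $p=1/2$, and then $Med(P^f)=\{0\}$. □

**Example 3.3** *Inequality (1) can fail when $P$ has a density.*

Let $P$ be uniform on a triangle. Every point of the plane has a barycentric coordinate $b_i\ge1/3$, and $P(b_i\ge1/3)=4/9$. Hence $\alpha\le4/9$, and Corollary 3.1 applies. □

**Example 3.4** *Without lower semicontinuity, (1) and (5) can fail for convex $f$ even when $d=1$.*

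On $S=[0,1]$, let $P$ have an atom of mass $1/2$ at $0$ and spread the remaining mass uniformly. The function with $f(0)=1$ and $f=0$ on $(0,1]$ is convex. Here $Med(P)=\{0\}$ and $Med(P^f)=[0,1]$, so (1) would read $1\le0$. □

## 4 Discussion

Of the two assertions in the theorem of Kwiecien and Gather, the one for suprema is true and follows from Lemma 2.1. The one for infima is false, and for lower semicontinuous $f$ it can be replaced by (5). For a distribution with a density and connected support, each of (1) and (2) holds for all continuous convex $f$ exactly when some point has depth at least $1/2$.

Kwiecien and Gather ask whether their hypotheses for (2) are necessary. Continuity of $f$ is not, by Theorem 3.1. The condition $\delta_{min}=1/2$ is necessary if (2) is to hold for all linear $f$, by Theorem 3.2.

They also ask whether $\delta_{min}=1/2$ and continuity of $f$ suffice for $f(GMed(P))\le GMed(P^f)$, where $GMed$ denotes the centre of gravity of the median set. They do not: in Example 3.1 the left side is $0$ and the right side is $-1/2$. We have not determined the distributions for which this last inequality holds for all convex $f$.
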